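\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\F}{\mathcal{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\PWF}{\mathcal{PWF}}
\newcommand{\RWF}{\mathcal{RWF}}
\newcommand{\Rd}{\mathit{Rd}}
\newcommand{\Wr}{\mathit{Wr}}
\newcommand{\pl}{\mathit{place}}
\newcommand{\last}{\mathit{last}}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1.}}

\begin{document}
\title{On the Feasibility and Consensus Number of\\ Partial Wait-Freedom in Transactional Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A transactional memory (TM) cannot commit all transactions wait-free, but it can do so for some, such as the read-only ones. Kuznetsov and Ravi asked which kinds of transactions admit this guarantee. We answer the question for every \emph{workload} that gives each process a family of read and write sets closed under subsets. The TM must be deterministic and strictly serializable, and its operations must be wait-free. Transactions within the workload must never abort, and the others must commit when they run alone.

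We show that such a TM exists if and only if the workload avoids two patterns, each involving at most two data items. We also determine the synchronization it needs. Base objects, together with unbounded registers, suffice if and only if they solve consensus among $\kappa+1$ processes, where $\kappa$ is given by an explicit max--min formula. Every level of the consensus hierarchy up to the number $n$ of processes occurs. Finally, registers suffice for wait-free read-only transactions, but a weakly disjoint-access parallel implementation of them, on two or more data items, needs consensus among $n-2$ processes.
\end{abstract}

\section{Introduction}

Transactional memory (TM) lets a process group reads and writes of shared data items into a \emph{transaction}, which either commits or aborts without effect. The basic correctness condition is \emph{strict serializability}: the committed transactions can be explained by a sequential execution that respects real time.

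Ideally, every transaction would commit in finitely many of its own steps. This is impossible when transactions reveal their accesses one at a time~\cite{GKbook}, even if they may be retried~\cite{BGK}. The guarantee can still be given to \emph{some} transactions. Multi-version TMs never abort read-only transactions~\cite{PFK}, and other designs let a single transaction be irrevocable~\cite{WSA}. Kuznetsov and Ravi~\cite{KR} studied the cost of such \emph{partial wait-freedom} in the read-only case. They closed with the general question: if all transactional operations terminate wait-free, which transactions can be promised to commit?

We answer this question for all promises that are stated in terms of read and write sets and are closed under subsets. A \emph{workload} lists, for each process, the pairs (read set, write set) that are \emph{protected} from aborts. Any other transaction may still be issued. Its operations must terminate, and it must commit if it runs alone. Implementations are deterministic throughout.

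First, we show that a workload can be supported if and only if it contains neither of the following patterns, in which all accesses are protected.
\begin{itemize}
\item A \emph{race}: two processes may each read and write the same item in one transaction.
\item A \emph{skew}: a process $p$ may read $X$ and write $Y\ne X$ in one transaction, some process other than $p$ may write $X$, and some process other than $p$ may read $Y$.
\end{itemize}

Second, we determine exactly which base objects are needed. For a set $D$ of items, let $\Rd(D)$ and $\Wr(D)$ be the sets of processes with a protected read, respectively write, of some item in $D$. Let $H$ be the set of processes with a protected transaction that both reads and writes. With $\X$ the set of all items and $z$ ranging over the processes, put
\begin{equation}\label{eq:kappa}
\kappa=\max_{z,\;D\subseteq\X}\ \min\bigl\{\,|(H\cup \Wr(D))\setminus\{z\}|,\ |\Rd(\X\setminus D)\setminus\{z\}|\,\bigr\}.
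\end{equation}
A workload without races and skews can be supported using given base objects and registers if and only if these objects solve consensus among $\kappa+1$ processes. We call $\kappa+1$ the \emph{consensus number} of the workload.

For example, with $n$ processes, protecting all read-only transactions has consensus number $1$. Suppose that we also protect the transactions of $w$ processes on their own disjoint partitions of the data. If there are more than $w$ items, the consensus number becomes $\min\{n,w+1\}$.

The upper bound is the main technical contribution. A universal construction would order all updates using consensus among all $n$ processes. We build a log in which each position is decided by at most $\kappa+1$ processes, at first by the authors of the next few entries. Once enough entries follow a position, formula~\eqref{eq:kappa} implies that few readers still depend on it, and the decision is handed over to those readers. The resulting TM is opaque. It uses unbounded registers and is not meant to be efficient.

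We then turn to \emph{disjoint-access parallelism} (DAP), which forbids memory contention between unrelated transactions. For wait-free read-only transactions, weak DAP is known to force readers to write~\cite{AHM} and to perform linearly many expensive synchronization patterns~\cite{KR}. We show that it also changes what is computable. Without DAP, registers suffice. With weak DAP, $n\ge4$ and at least two items, the base objects must solve consensus among $n-2$ processes. This holds even if updating transactions may block.

\head{Roadmap}
Sections~\ref{sec:model} and~\ref{sec:classes} define the model and the TM classes. Section~\ref{sec:imp} rules out races and skews, and Section~\ref{sec:lower} proves the lower bound. Section~\ref{sec:upper} presents the matching implementation and derives the classification. Section~\ref{sec:dap} treats DAP. Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:disc} lists open questions.

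\section{Model}\label{sec:model}

\head{TM interface}
Processes $1,\dots,n$, with $n\ge2$, access a finite set $\X$ of \emph{t-objects}. These hold natural numbers and are initialized to $0$ by a fictitious first transaction $T_0$. Each process runs one transaction at a time. A transaction is a sequence of \emph{t-operations}: $\mathit{read}(X)$, $\mathit{write}(X,v)$ and a final $\mathit{tryC}$. Any of them may return \emph{abort}, and $\mathit{tryC}$ otherwise returns \emph{commit}. The TM learns of each t-operation only when it is invoked. Reads of a transaction's own writes can be answered locally, so we assume that there are none.

The \emph{footprint} of a transaction is the pair $(R,W)$ of the sets of t-objects on which it has so far invoked reads and writes. The transaction is \emph{updating} if $W\neq\emptyset$.

\head{TM implementations}
Processes are asynchronous and deterministic, and may stop at any time. They apply atomic deterministic primitives to \emph{base objects}. Read-write registers of unbounded size are always available. Base objects \emph{solve $c$-consensus} if there is a wait-free consensus algorithm for $c$ processes that uses registers and any number of suitably initialized objects of these types~\cite{Her}.

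\head{Executions and transaction orders}
An \emph{execution} is a sequence of invocations, responses and primitive steps that the implementation can produce from its initial configuration. Transaction $T$ \emph{precedes} $T'$ if $T$ commits or aborts before the first event of $T'$. A configuration is \emph{t-quiescent} if all transactions that have begun have committed or aborted. A transaction runs \emph{step contention-free} if its events are consecutive.

\head{Contention}
A primitive is \emph{trivial} if it never changes the state of a base object. Two steps \emph{contend} if they access the same base object and are not both trivial. Steps of different processes that do not contend commute.

\section{TM classes}\label{sec:classes}

\head{TM correctness}
A \emph{completion} of a finite execution declares each transaction with a pending $\mathit{tryC}$ either committed or aborted, and aborts all other unfinished transactions.

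An implementation is \emph{strictly serializable} if every finite execution has a completion and a total order on its committed transactions with two properties. The order extends precedence, and each read returns the value written by the last earlier committed writer of its t-object. The implementation is \emph{opaque}~\cite{GKbook} if such an order can be found on all transactions, covering all reads that return a value. In the lower bounds, $T<T'$ means that $T$ comes before $T'$ in the order.

\head{Workloads}
A \emph{workload} $\F$ gives each process $p$ a nonempty set $\F_p$ of footprints, closed under taking subsets in both coordinates. A t-operation by $p$ is \emph{protected} if the footprint of its transaction, including that operation, lies in $\F_p$. A transaction is protected if all its t-operations are.

\begin{definition}[The class $\PWF(\F)$]
A strictly serializable implementation belongs to $\PWF(\F)$ if:
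\begin{itemize}
\item (wait-free termination) every t-operation returns in finitely many of its own steps;
\item (unconditional progress) no protected t-operation returns abort;
\item (sequential progress) a transaction that runs step contention-free from a t-quiescent configuration is not aborted.
\end{itemize}
\end{definition}

The class $\RWF$ of~\cite{KR} protects exactly the footprints $(R,\emptyset)$. It has a weaker termination requirement: an unprotected t-operation need only return if its transaction runs step contention-free from a t-quiescent configuration.

We use the following notation.
\begin{itemize}
\item $\Rd(D)$ is the set of $p$ with $(\{X\},\emptyset)\in\F_p$ for some $X\in D$.
\item $\Wr(D)$ is the set of $p$ with $(\emptyset,\{X\})\in\F_p$ for some $X\in D$.
\item $H$ is the set of $p$ with $(\{X\},\{Y\})\in\F_p$ for some, possibly equal, $X$ and $Y$.
\item $X$ is \emph{volatile for $p$} if $\Wr(\{X\})\not\subseteq\{p\}$, and \emph{watched for $p$} if $\Rd(\{X\})\not\subseteq\{p\}$.
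\end{itemize}
The number $\kappa=\kappa(\F)$ is defined by~\eqref{eq:kappa}.

\begin{definition}[Races and skews]
$\F$ has a \emph{race} if $(\{X\},\{X\})\in\F_p\cap\F_q$ for some $X$ and some $p\ne q$. It has a \emph{skew} if $(\{X\},\{Y\})\in\F_p$ for some $p$ and some $X\ne Y$ such that $X$ is volatile for $p$ and $Y$ is watched for $p$.
\end{definition}

\head{Disjoint-access parallelism}
Join two t-objects by an edge if some transaction of the execution accesses both. In a \emph{weak DAP} implementation~\cite{AHM,KR}, two transactions are never simultaneously about to take contending steps unless a path, possibly of length zero, joins their data sets. The usual definition admits fewer edges and so implies this property, which is all we use.

\medskip
Both consensus lower bounds rest on the following standard reduction~\cite{Her,Rup}.

\begin{lemma}\label{lm:red}
Let $k\ge2$ threads run deterministic wait-free programs from a fixed configuration, each ending with the output of a bit. Suppose that all outputs in any one execution are equal, and that each bit is output in some execution. Then the base objects solve $k$-consensus.
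\end{lemma}
\begin{proof}
The tree of executions is finite by K\"onig's lemma. Hence there is a configuration $C$ from which both outputs are possible, while every step from $C$ determines the output. No thread has finished in $C$. Put a thread in team $v$ if its step from $C$ determines output $v$. Both teams are nonempty. In an execution from $C$, every output names the team of the thread that moved first.

We solve $j$-consensus for $j\le k$ by induction, the case $j=1$ being trivial. Assign the $j$ processes to distinct threads so that both teams are represented. Each team has fewer than $j$ members, so it can agree on one of its inputs. Each member writes this value to the team's register and then runs its thread on base objects initialized as in $C$. It decides the value in the register of the team named by its output.
\end{proof}

\section{Impossibility of races and skews}\label{sec:imp}

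In this section, we show that the two patterns cannot be protected, whatever the base objects.

\begin{theorem}\label{th:imp}
If $\F$ has a race or a skew, then $\PWF(\F)$ is empty.
\end{theorem}
\begin{proof}
Suppose by contradiction that $\PWF(\F)$ contains an implementation. All t-operations below are protected. A protected read of $X$ must return $0$ if no writer of $X$ has invoked $\mathit{tryC}$, because the reader could commit immediately afterwards.

For a race, let $p$ and $q$ each read $0$ from $X$, and then let each write $1$ to $X$ and commit. Whichever is serialized second should have read $1$, a contradiction.

For a skew, let a transaction $T$ of $p$ read $0$ from $X$. Another process runs a transaction $U$ that writes $1$ to $X$ and commits. Then a process other than $p$ runs a transaction $V$ that reads $0$ from $Y$ and commits. Finally, $T$ writes $1$ to $Y$ and commits. The reads force $T<U$ and $V<T$, while precedence forces $U<V$, a contradiction.
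\end{proof}

\section{A lower bound on the consensus number}\label{sec:lower}

We make $\kappa+1$ threads agree on whether one transaction $N$ commits. One thread runs $N$. Each other thread first invalidates what $N$ has read, and then looks for $N$'s writes.

\begin{theorem}\label{th:lower}
The base objects of every implementation in $\PWF(\F)$ solve $(\kappa(\F)+1)$-consensus.
\end{theorem}
\begin{proof}
Assume $\kappa\ge1$, and let $z$ and $D$ attain the maximum in~\eqref{eq:kappa}. Choose sets
\[
P\subseteq(H\cup\Wr(D))\setminus\{z\}\quad\text{and}\quad Q\subseteq\Rd(\X\setminus D)\setminus\{z\}
\]
of size $\kappa$, and a bijection $\pi:P\to Q$ that fixes $P\cap Q$. The sets $\{p,\pi(p)\}$, $p\in P$, are pairwise disjoint.

From the initial configuration, let $z$ run a transaction $N$ that reads every t-object and then writes $1$ to every t-object. Stop it just before it invokes $\mathit{tryC}$. By sequential progress $N$ would commit if it continued alone, so all its reads returned $0$. The threads start in this configuration.

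Thread $z$ performs the $\mathit{tryC}$ of $N$. It outputs $1$ if $N$ commits and $0$ otherwise. For $p\in P$, thread $p$ simulates processes $p$ and $\pi(p)$, using only protected t-operations, as follows.
\begin{enumerate}
\item If $p\in\Wr(D)$, then $p$ runs a transaction $T_p$ that writes $2$ to a t-object in $D$ and commits.

Otherwise, fix $(\{X_p\},\{Y_p\})\in\F_p$, and let $T_p$ read $X_p$. If the value is $0$ or $1$, the thread outputs it and stops, leaving $T_p$ unfinished. For any other value, $T_p$ commits without writing.
\item Process $\pi(p)$ runs a transaction $V_p$ that reads a t-object $Z_p\notin D$ and commits. The thread outputs the value read. This value is $0$ or $1$, since only $N$ writes $Z_p$.
\end{enumerate}
All threads are wait-free.

\begin{claim}
In an execution in which all threads finish, thread $p$ outputs $1$ if and only if $N$ commits.
\end{claim}
\begin{proof}
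Suppose that thread $p$ stops in step 1. Extend the execution by letting $T_p$ write $3$ to $Y_p$ and commit. If $T_p$ read $1$, then $N$ committed, since only $N$ writes $1$. If $T_p$ read $0$ and $N$ committed, then $T_p<N$. But $N$ read $0$ from $Y_p$, so $N<T_p$, a contradiction.

Suppose that thread $p$ reaches step 2. If $V_p$ read $1$, then $N$ committed. Assume that $V_p$ read $0$ and $N$ committed, so that $V_p<N$. Either $T_p$ wrote $2$, or it committed after reading a value other than $0$ and $1$. In both cases some committed $U$ that writes $2$ satisfies $U\le T_p$. Since $N$ read $0$ from every t-object, $N<U$. Thus $N<U\le T_p<V_p<N$, a contradiction.
\end{proof}

Every execution extends to one in which all threads finish, so outputs always agree. Running alone, thread $z$ outputs $1$ by sequential progress. Running alone, any other thread outputs $0$: its output is read by a transaction that commits or could commit, while $N$ has not invoked $\mathit{tryC}$. Lemma~\ref{lm:red} completes the proof.
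\end{proof}

\section{A matching implementation}\label{sec:upper}

In this section, we prove that Theorems~\ref{th:imp} and~\ref{th:lower} describe the only obstacles.

\begin{theorem}\label{th:upper}
If $\F$ has neither a race nor a skew, then $\PWF(\F)$ contains an opaque implementation from registers and any base objects that solve $(\kappa(\F)+1)$-consensus.
\end{theorem}

Fix such an $\F$. We first set up some tools, then build a log, and finally run transactions on it.

\head{The board}
Processes can \emph{post} records on a board and atomically \emph{scan} the set of all records posted so far. Records are never removed. The board is a single-writer atomic snapshot object, which has a wait-free linearizable implementation from registers~\cite{Snap}.

Every transaction $T$ begins by posting $\mathit{start}(T)$ and taking a scan $\sigma_T$. It posts $\mathit{end}(T)$ just before returning commit or abort. We say that $T$ is \emph{alone} in a later scan $\sigma$ if every other transaction with a start record in $\sigma$ has an end record in $\sigma_T$.

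\head{Consensus objects}
We analyze the algorithm with unrestricted consensus objects, and show that at most $\kappa+1$ processes access each of them. A process that returns to an object reuses its earlier response.

Such an object can be built from $(\kappa+1)$-consensus even though its users are not known in advance. Take one instance for every set of $\kappa+1$ processes, and order the instances. A process visits in order the instances to which it belongs, each time proposing the last value it obtained, starting from its input. One of the sets contains all users, and from that instance on they all hold the same value.

\head{Kinds of transactions}
A protected updating transaction $T$ of process $p$, with final footprint $(R,W)$, is
\begin{itemize}
\item \emph{direct} if no t-object in $R$ is volatile for $p$;
\item \emph{hidden} if it is not direct and no t-object in $W$ is watched for $p$;
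\item a \emph{pivot} otherwise.
\end{itemize}
Since there is no skew, a pivot $T$ has a t-object $X_T$ that is both the only volatile member of $R$ and the only watched member of $W$. Since there is no race, all pivots with the same $X_T$ belong to one process.

An unprotected updating transaction that commits is called \emph{solitary}. Solitary transactions and $T_0$ also count as direct.

\subsection{The log}

\head{Requests and attempts}
A \emph{request} is a call to one of the procedures \textsc{Append} and \textsc{TryAppend} below. Its argument is either blank or an updating transaction. The $j$th request of process $p$ has index $(j-1)n+p$.

A request with index $i$ makes an \emph{attempt} as follows. It scans the board, and lets $c_j$ be the number of attempts of request $j$ in the scan. It then posts its argument with the label
\[
(c_1,\dots,c_{i-1},c_i+1,0,0,\dots).
\]
Distinct attempts have distinct labels, and we order attempts lexicographically by label. The \emph{owner} of an attempt is the process that posted it. Attempts made by \textsc{Append} are \emph{regular}.

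Each attempt $b$ has two consensus objects $A_b$ and $B_b$, which decide its \emph{fate}, yes or no. An attempt is \emph{accepted} if $\mathit{fate}(b,\text{yes})$ is ever posted. The \emph{log} is the increasing sequence of accepted attempts. An accepted attempt may be \emph{published}, by posting it together with a scan called its \emph{view}.

Initially the board holds a root attempt with label $(0,0,\dots)$ that carries $T_0$. The root is accepted, is not regular, and is published with a view containing only itself.

\head{Deciding fates}
\begin{description}
\item[\textsc{Vote}$(b)$.] Let $i$ be the index of $b$'s request, and take a scan $\sigma$. Return yes if, for each $j<i$, the number of attempts of request $j$ in $\sigma$ equals coordinate $j$ of $b$'s label. If $b$ is not regular, require in addition that the caller owns $b$ and that $b$'s transaction is alone in $\sigma$. Otherwise return no.

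\item[\textsc{Near}$(b)$.] If a fate of $b$ is on the board, return it. Otherwise propose \textsc{Vote}$(b)$ to $A_b$, obtain $v$, and post $\mathit{tentative}(b,v)$. Then scan. If $\mathit{closed}(b)$ is present, return $\bot$. Otherwise post $\mathit{fate}(b,v)$ and return $v$.

\item[\textsc{Far}$(b)$.] If a fate of $b$ is on the board, return it. Otherwise post $\mathit{closed}(b)$ and then scan. If some $\mathit{tentative}(b,u)$ is present, propose $u$ to $B_b$; if not, propose \textsc{Vote}$(b)$. Post the decision as the fate of $b$ and return it.
\end{description}
The owner \emph{settles} $b$ by calling \textsc{Near}$(b)$, followed by \textsc{Far}$(b)$ if the result is $\bot$.

\head{Operations on the log}
\begin{description}
\item[\textsc{Append}.] Make and settle attempts until one of them, $a$, is accepted. Take a scan $\sigma$, and let $P$ contain only the caller. Go through the attempts $b<a$ of $\sigma$ in decreasing order, as long as $|P|\le\kappa$, calling \textsc{Near}$(b)$:
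\begin{itemize}
\item if it returns $\bot$, return $a$ at once;
\item if it returns yes and $b$ is regular, add the owner of $b$ to $P$.
\end{itemize}
When the loop ends, publish $a$ with view $\sigma$ and return $a$.

\item[\textsc{TryAppend}.] Make and settle one attempt $a$. If its fate is no, fail. Otherwise publish $a$, using as its view a scan on which the caller voted yes for $a$, and return $a$.

\item[\textsc{Top}.] Return the largest published attempt in a scan.

\item[\textsc{Search}$(t,X)$.] Here $t$ is published. Call \textsc{Far}$(b)$ on the attempts $b\le t$ of $t$'s view in decreasing order. Stop after the first accepted one that carries a direct transaction writing $X$. Return the accepted attempts encountered.
\end{description}
Transactions will use the log according to two rules.
\begin{itemize}
\item[(U1)] Process $q$ calls \textsc{Search}$(t,X)$ only if $q\in\Rd(\{X\})$.
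\item[(U2)] A process outside $H$ calls \textsc{Append} only with a protected direct transaction.
\end{itemize}

\begin{lemma}\label{lm:order}
\begin{enumerate}
\item[(a)] All fates posted for an attempt are equal, and their value was returned by some \textsc{Vote} on it.
\item[(b)] An accepted attempt is larger than every attempt posted before it.
\item[(c)] The attempts of each process increase, and each has its fate posted before the next is made.
\item[(d)] All the procedures are wait-free.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Fates posted by \textsc{Near} equal the decision of $A_b$, and those posted by \textsc{Far} equal the decision of $B_b$. If \textsc{Near} posts a fate, its tentative record preceded every $\mathit{closed}(b)$. Then every proposal to $B_b$ is the decision of $A_b$. In all cases, each proposal is either a vote or the decision of $A_b$.

(b) Let $a$ be an accepted attempt of request $i$. Some vote on $a$ was yes, so the counts of requests $1,\dots,i-1$ did not change between the scan that produced its label and its posting. Hence the vector of counts just before $a$ was posted is lexicographically smaller than the label of $a$. This vector dominates every earlier label coordinatewise.

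(c) The request indices of a process increase, and so each of its labels dominates the previous one coordinatewise. It settles each attempt before making another.

(d) We show by induction on $i$ that request $i$ makes finitely many attempts. \textsc{TryAppend} makes one. If a regular attempt has fate no, then some vote on it was no. So a request $j<i$ posted an attempt after the scan that produced the label, and before the scan for the next label. By induction this happens finitely often. All other loops range over a finite scan.
\end{proof}

By part (b), any scan containing an accepted attempt $t$ contains the whole log up to $t$. Thus \textsc{Search}$(t,X)$ returns exactly the segment of the log that ends at $t$ and begins with the last direct writer of $X$ at or before $t$.

For attempts $b<a$, let $O(b,a)$ be the set of owners of accepted regular attempts in the interval $(b,a]$. This set grows with $a$. When \textsc{Append} with accepted attempt $a$ calls \textsc{Near}$(b)$ in its loop, we have $P=O(b,a)$.

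\begin{lemma}\label{lm:pub}
\begin{enumerate}
\item[(a)] If \textsc{Search}$(t,X)$ calls \textsc{Far}$(b)$ and finds no fate on the board, then $|O(b,t)|>\kappa$ and the owner of $b$ is not in $O(b,t)$.
\item[(b)] When a request returns an attempt $a$, some attempt $t\ge a$ has been published.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The fate of $t$ precedes its publication, so $b<t$. If $t$ came from \textsc{TryAppend}, its transaction is alone in its view, and all other attempts in the view were already settled. So $t$ came from \textsc{Append}. Its loop ended before reaching $b$, which means that $P\subseteq O(b,t)$ had more than $\kappa$ members.

Suppose that the owner of $b$ had an accepted attempt in $(b,t]$. This attempt was posted no later than $t$, by Lemma~\ref{lm:order}(b). The fate of $b$ was posted even earlier, by Lemma~\ref{lm:order}(c). This contradicts the hypothesis.

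(b) The request publishes $a$ itself unless \textsc{Near}$(b)$ returns $\bot$ in its loop, for some $b$ with $|O(b,a)|\le\kappa$. In that case $\mathit{closed}(b)$ is on the board. The owner of $b$, when settling it, posts this record only after seeing it. So the first such record came from some \textsc{Search}$(t,X)$. By (a), $|O(b,t)|>\kappa$. Hence $t>a$, and $t$ is published.
\end{proof}

\begin{lemma}\label{lm:ports}
At most $\kappa+1$ processes access each of $A_b$ and $B_b$.
\end{lemma}
\begin{proof}
Let $z$ own $b$. Any other process that accesses $A_b$ belongs to a set $O(b,a)$ of size at most $\kappa$. These sets are nested, so there are at most $\kappa$ such processes.

Any process $q\ne z$ that accesses $B_b$ does so in some \textsc{Search}$(t,X)$ to which Lemma~\ref{lm:pub}(a) applies. Suppose that there is such a process. Let $t_0$ be the least accepted attempt with $|O(b,t_0)|>\kappa$. Let $D$ be the set of t-objects written by direct transactions carried by the log in $(b,t_0]$. Neither $t_0$ nor $D$ depends on $q$, and $t_0\le t$.

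By (U2) and Lemma~\ref{lm:pub}(a),
\[
O(b,t_0)\subseteq(H\cup\Wr(D))\setminus\{z\}.
\]
The right-hand side therefore has more than $\kappa$ members. By~\eqref{eq:kappa}, $|\Rd(\X\setminus D)\setminus\{z\}|\le\kappa$.

The search of $q$ passed through all of $(b,t_0]$ without stopping, so $X\notin D$. By (U1), $q\in\Rd(\X\setminus D)\setminus\{z\}$. Thus at most $\kappa$ processes other than $z$ access $B_b$.
\end{proof}

\subsection{The transactions}

\head{Beginning, writing and committing}
In its first t-operation, a transaction $T$ of process $p$ posts $\mathit{start}(T)$ and takes $\sigma_T$. If $p\in H$, it then calls \textsc{Append} with a blank argument. Finally it sets its \emph{snapshot} $s(T)$ to the result of \textsc{Top}.

Writes are buffered locally and never abort. On $\mathit{tryC}$ there are three cases.
\begin{itemize}
\item If $T$ has written nothing, it commits.
\item If $T$ is updating and unprotected, it calls \textsc{TryAppend}, and commits if and only if the call succeeds.
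\item If $T$ is updating and protected, it calls \textsc{Append}, posts its place as defined below, and commits.
\end{itemize}
An attempt carrying $T$ records $T$'s kind, snapshot and writes. At most one such attempt is accepted. We call it the \emph{entry} $e(T)$.

\head{Places}
Transactions will be serialized in the lexicographic order of their \emph{places}, each a pair of a log position and a rank:
\[
\pl(T)=\begin{cases}
(e(T),0)&\text{if $T$ is direct and has an entry,}\\
(s(T),1)&\text{if $T$ has no entry,}\\
(s(T),2)&\text{if $T$ is hidden and has an entry.}
\end{cases}
\]
For a pivot $T$, call a log position $t$ \emph{clean} if no direct transaction writing $X_T$ has its entry in $(s(T),t]$. Positions below a clean one are clean.

After \textsc{Append} returns, the pivot takes a scan. It calls \textsc{Search}$(t,X_T)$ for each published $t\ge s(T)$ in that scan, and so finds the largest clean one, $t'$. This exists because $s(T)$ is clean. Then
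\[
\pl(T)=\begin{cases}(e(T),0)&\text{if }t'\ge e(T),\\ (t',3)&\text{otherwise.}\end{cases}
\]
Ties of rank $1$ are broken by the order of first events, and other ties by the order of entries.

Let $\last(t,X)$ be the transaction of greatest place among those that write $X$ and have an entry at or before $t$.

\head{Reading}
An unprotected read of $X$ by $T$ takes a scan and aborts unless $T$ is alone in it. If $T$ is alone, the scan contains all fates and places needed to compute $\last(s(T),X)$. The read returns the value that this transaction wrote to $X$.

A protected read of $X$ by a transaction $T$ of process $q$ calls \textsc{Search}$(s(T),X)$. Let $U$ be the direct transaction at which the search stops. Call the other writers of $X$ in the returned segment \emph{candidates}. The read returns the value written by the following transaction.
\begin{itemize}
\item If $\Rd(\{X\})=\{q\}$, take the one of greatest place among $U$ and the candidates.
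\item Otherwise, take the last candidate $S$ in the log with $s(S)\ge e(U)$, or $U$ if there is none.
\end{itemize}
In the first case all candidates belong to $q$. Indeed, $X$ is watched for every other process $p$, so a non-direct writer of $X$ run by $p$ would be a pivot that reads $X$. The candidates have therefore ended, and their places are on the board.

\begin{proof}[Proof of Theorem~\ref{th:upper}]
Rule (U1) is clear. Rule (U2) holds because a protected updating transaction of a process outside $H$ reads nothing. So Lemma~\ref{lm:ports} gives the bound on consensus objects.

All t-operations are wait-free by Lemma~\ref{lm:order}(d), and protected ones never abort. A transaction running step contention-free from a t-quiescent configuration is alone in all its scans. If it calls \textsc{TryAppend}, it votes yes and is the only process to act on its attempt. Hence sequential progress holds.

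For opacity, take a finite execution and extend it until all pending t-operations return. An order for the extension also serves the original execution, with pending $\mathit{tryC}$ operations completed as in the extension. In the extension, every transaction has a place, and an updating transaction commits exactly when it has an entry. We need three facts.

\medskip\noindent
\textbf{(F1)} \emph{If $T\ne T_0$ has an entry, then $(s(T),1)<\pl(T)\le(e(T),0)$. The order of places extends precedence.}

Lemma~\ref{lm:order}(b) gives $s(T)<e(T)$, and the inequalities follow from the definition of places. Let $T$ precede $T'$. Then $s(T)\le s(T')$. If $T$ has an entry, then $e(T)\le s(T')$ by Lemma~\ref{lm:pub}(b). So $\pl(T)\le(s(T'),1)\le\pl(T')$. Equality requires both ranks to be $1$, and then the tie is broken in favor of $T$.

\medskip\noindent
\textbf{(F2)} \emph{Let $T$ be solitary. No accepted attempt lies strictly between $s(T)$ and $e(T)$. Moreover, if $S$ is a protected updating transaction with a nonempty read set and $e(T)<e(S)$, then $e(T)<s(S)$.}

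The transaction $T$ is alone in a scan $\sigma$ taken after $e(T)$ was posted. So every other transaction either ended before $\sigma_T$ or started after $\sigma$. In the first case its accepted attempts are at most $s(T)$, by Lemma~\ref{lm:pub}(b). In the second case they exceed $e(T)$, by Lemma~\ref{lm:order}(b). An accepted blank attempt of $T$ itself is at most $s(T)$. This proves the first statement.

For the second statement, $S$ must have started after $\sigma$. Its process is in $H$, so it appended a blank attempt larger than $e(T)$ before choosing $s(S)$.

\medskip\noindent
\textbf{(F3)} \emph{The first coordinate of a pivot's place is clean for that pivot. If the place is $(t',3)$, then no snapshot $s>t'$, of any transaction, is clean for it.}

The first statement is immediate. For the second, let $t^*$ be the largest published attempt in the scan that determined $t'$. By Lemma~\ref{lm:pub}(b), $t^*$ is at least the pivot's entry, which exceeds $t'$. So $t^*$ is not clean, and neither is any $s\ge t^*$. If $t'<s<t^*$, then \textsc{Top} chose $s$ from a scan taken before $t^*$ was published. Hence $s$ also appears as published in the pivot's scan. It is not clean, by the maximality of $t'$.

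\begin{claim}\label{cl:read}
A read of $X$ by $T$ that does not abort returns the value written by $\last(s(T),X)$.
\end{claim}
\begin{proof}
This is the definition for unprotected reads. For a protected read, (F1) places every transaction with an entry below $e(U)$ before $U$. So $\last(s(T),X)$ is $U$ or a candidate, which settles the case $\Rd(\{X\})=\{q\}$.

Otherwise $X$ is watched for every process, and each candidate $S$ is a pivot with $X_S=X$. The candidates belong to one process, so their places follow their order in the log. If $s(S)\ge e(U)$, then $S$ is placed after $U$ by (F1). If $s(S)<e(U)$, then $e(U)$ is not clean for $S$, and $S$ is placed before $U$ by (F3).
\end{proof}

\begin{claim}\label{cl:legal}
If $V$ reads $X$ without aborting, then $\last(s(V),X)$ is the last committed writer of $X$ placed before $V$.
\end{claim}
\begin{proof}
Write $s=s(V)$ and $L=\last(s,X)$. Then $\pl(L)\le(s,0)<\pl(V)$. Suppose by contradiction that a committed writer $S$ of $X$ is placed strictly between $L$ and $V$. By the choice of $L$, we have $e(S)>s$. Neither of $S$ and $V$ precedes the other, so they belong to different processes, $p$ and $q$ respectively.

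First, $V$ is not solitary. Otherwise (F2) gives $e(S)>e(V)$. It also gives $s(S)>e(V)$ if $S$ is not direct. Either way, $S$ is placed after $V$.

Next, the read is protected. Otherwise $V$, not being solitary, has no entry, and it was alone in the scan of the read. Since $e(S)>s$, transaction $S$ started after that scan. Then $s(S)\ge s$, and (F1) places $S$ after $V$.

Hence $X$ is watched for $p$. So $S$ is either direct or a pivot with $X_S=X$. Two cases remain.
\begin{itemize}
\item \emph{$V$ has no entry or is hidden.} Then $\pl(S)\le(s,2)$. As $e(S)>s$, transaction $S$ is a pivot with place $(t',3)$ and $t'<s$. By (F3), $t'$ is clean for $S$ and $s$ is not. So some direct writer $U$ of $X$ has its entry in $(t',s]$. Thus $\pl(S)<\pl(U)\le\pl(L)$, a contradiction.

\item \emph{$V$ has an entry and is a protected direct transaction or a pivot.} If $S$ were solitary, then $s<e(S)<e(V)$, contrary to (F2). So $S$ is protected, and $X$ is volatile for $q$. Therefore $V$ is a pivot with $X_V=X$. There is no race, so $S$ is not a pivot and must be direct. Its entry exceeds $s$ and is at most the first coordinate of $\pl(V)$. That coordinate is then not clean for $V$, contrary to (F3).\qedhere
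\end{itemize}
\end{proof}

By (F1) and Claims~\ref{cl:read} and~\ref{cl:legal}, the order of places witnesses opacity.
\end{proof}

\subsection{The classification}

Theorems~\ref{th:imp}, \ref{th:lower} and~\ref{th:upper} together give our main result.

\begin{theorem}\label{th:main}
For every workload $\F$, the class $\PWF(\F)$ is nonempty if and only if $\F$ has neither a race nor a skew. In that case, given base objects and registers admit an implementation in $\PWF(\F)$ if and only if they solve $(\kappa(\F)+1)$-consensus. Both statements remain true if opacity is required.
\end{theorem}

When all processes have the same guarantee, only three outcomes are possible.

\begin{corollary}
Let all $\F_p$ be equal. Let $K$ and $L$ be the sets of t-objects with protected reads and protected writes, respectively.
\begin{enumerate}
\item If $(\{X\},\{Y\})\in\F_p$ for some $X\in L$ and $Y\in K$, there is no implementation.
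\item Otherwise, if $K=\emptyset$, or $L=\emptyset$, or $K=L$ is a singleton, registers suffice.
\item In all other cases, $n$-consensus is necessary and sufficient.
\end{enumerate}
\end{corollary}
\begin{proof}
The first condition says exactly that there is a race or a skew. In the second case $H=\emptyset$, and one of $\Wr(D)$ and $\Rd(\X\setminus D)$ is empty for each $D$. So $\kappa=0$. In the third case there are distinct $X\in L$ and $Y\in K$, and $D=\{X\}$ gives $\kappa=n-1$.
\end{proof}

\begin{corollary}\label{cr:rwf}
Let $\F$ have no race or skew and protect all read-only transactions. Suppose that exactly $w<|\X|$ processes have a protected write. Then the consensus number of $\F$ is $\min\{n,w+1\}$. In particular, $\RWF$ contains an implementation from registers.
\end{corollary}
\begin{proof}
The first set in~\eqref{eq:kappa} has at most $\min\{w,n-1\}$ members. To attain this value, let $D$ contain one writable t-object for each of the $w$ processes. Then $D\ne\X$, so $\Rd(\X\setminus D)$ contains every process. Choose $z$ without protected writes if there is such a process.
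\end{proof}

Giving $w$ processes all footprints within their own disjoint partitions creates no race or skew. So every level from $1$ to $n$ occurs.

The choice of $D$ matters in general. Suppose that there are $n$ t-objects, and process $i$ is protected only for a single write of $X_i$ or a single read of $X_{i-1}$, with indices modulo $n$. For $\emptyset\ne D\ne\X$, the sets $\Wr(D)$ and $\Rd(\X\setminus D)$ have sizes $|D|$ and $n-|D|$, and some process lies in neither. The consensus number is therefore $\lfloor n/2\rfloor+1$.

\section{On the cost of disjoint-access parallelism}\label{sec:dap}

Registers suffice for $\RWF$ by Corollary~\ref{cr:rwf}. We now show that under weak DAP, no base objects of bounded consensus number suffice for all $n$. The reason is that unfinished readers of a t-object must agree on its value.

\begin{theorem}\label{th:dap}
Let $n\ge4$ and $|\X|\ge2$. The base objects of every weak DAP implementation in $\RWF$ solve $(n-2)$-consensus.
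\end{theorem}
\begin{proof}
Name the processes $z,u,q_1,\dots,q_{n-2}$, and fix distinct t-objects $X$ and $Y$. Let $\gamma$ be the execution from the initial configuration in which $z$ alone runs a transaction $Z$ that writes $1$ to $Y$ and commits.

Let $\alpha$ be any finite execution without $z$ in which only $X$ is accessed. We first show that no step of $\alpha$ contends with a step of $\gamma$. Otherwise, choose a contending pair for which the prefixes $\alpha'$ and $\gamma'$ before the two steps have least total length. These prefixes do not contend with each other, so $\alpha'\gamma'$ is an execution. After it both contending steps are enabled, which violates weak DAP. It follows that $\alpha\gamma$ and $\gamma\alpha$ are executions ending in the same configuration.

Let $u$ run a transaction $N$ that writes $1$ to $X$ and tries to commit. Let each $q_i$ run a transaction $R_i$ that reads $X$ and stays unfinished. Each read returns $0$ or $1$, since its transaction could commit.

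\begin{claim}
In any execution of $N$ and the $R_i$, all completed reads return the same value.
\end{claim}
\begin{proof}
Suppose that $R_i$ read $0$ and $R_j$ read $1$. Let $R_j$ commit, and call the resulting execution $\alpha$. From the configuration after $\alpha\gamma$, let $\beta$ be the fragment in which $R_i$ reads $Y$ and commits. In $\gamma\alpha\beta$, transaction $Z$ precedes $R_i$, so this read returns $1$. But then in $\alpha\gamma\beta$ we have $R_i<N<R_j<Z<R_i$, a contradiction.
\end{proof}

Let $\rho$ be the execution in which $N$ runs alone and commits. A reader running alone returns $0$ before $\rho$ and $1$ after $\rho$. Take the shortest prefix of $\rho$ after which some reader, say $R_1$, returns $1$ when run alone. Let $C$ be the configuration one event earlier.

Starting from $C$, thread $1$ performs one event of $u$ and then the read of $R_1$. Each thread $i\ge2$ performs the read of $R_i$. Every thread outputs the value it reads. The threads are wait-free, and they agree by the claim. Running alone, thread $1$ outputs $1$ and thread $2$ outputs $0$. The result follows from Lemma~\ref{lm:red}.
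\end{proof}

\section{Related work}\label{sec:related}

Kuznetsov and Ravi~\cite{KR} introduced $\RWF$ and posed the question that Theorem~\ref{th:main} answers for workloads closed under subsets. Their results concern space, strict DAP and expensive synchronization for one workload. Guerraoui and Kapa\l ka~\cite{GKbook} and Bushkov \emph{et al.}~\cite{BGK} ruled out unconditional progress for all transactions together. Guerraoui and Kapa\l ka also showed that obstruction-free TM has consensus number $2$~\cite{GKof}. We know of no earlier characterization of the workloads that can be protected, or of the base objects they need.

The patterns of Section~\ref{sec:imp} are familiar in concurrency control. A race is a lost update. A skew is close to the dangerous structure of Fekete \emph{et al.}~\cite{Fek}, who study when one particular algorithm, snapshot isolation, is serializable. Theorem~\ref{th:main} is about the existence of any algorithm. Serializing an updating transaction in the past is the idea behind the time-warp TM of Diegues and Romano~\cite{DR}. Placing a late write before one that overwrites it goes back to Thomas~\cite{Tho}.

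Herlihy~\cite{Her} showed that atomic multiple assignment solves consensus, so wait-free write-only transactions were known to be powerful. Theorem~\ref{th:lower} needs only single-item protected accesses, and draws its power from the transaction $N$. Imbs \emph{et al.}~\cite{IRT} studied consensus objects that are wait-free for $x$ processes and obstruction-free for the others. They found consensus number $x+1$, which resembles Corollary~\ref{cr:rwf}.

Our upper bound does not follow from the universality of consensus, since $n$ may be much larger than $\kappa+1$. In general, an object of consensus number $c$ need not be implementable from $c$-consensus for more than $c$ processes~\cite{AEG}. Positive results for $c=2$ include swap~\cite{AWW,AMW} and, recently, the queue~\cite{DKZ}. The first layer of our log adapts the approach of the swap algorithm of Afek, Morrison and Wertheim~\cite{AMW}. An operation competes for a position, searches downwards for its predecessors, and can lose only finitely often. A flag that disables late records, like our $\mathit{closed}$, also appears in~\cite{DKZ}. The additional ingredient here is the handover of each decision from writers to readers, with both groups bounded by the workload.

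Attiya \emph{et al.}~\cite{AHM} proved that weak DAP excludes invisible wait-free readers. Peluso \emph{et al.}~\cite{Pel} further studied the conflict between DAP, real-time order and wait-free readers. Moving an unrelated transaction across an execution, as in Theorem~\ref{th:dap}, is a technique from~\cite{AHM,KR}. We use it to extract agreement among readers.

\section{Concluding remarks}\label{sec:disc}

For workloads closed under subsets, we determined when a deterministic TM with wait-free operations and sequential progress can protect them, and which base objects it needs. The answer is the same for strict serializability and for opacity. We also showed that weak DAP raises the synchronization needed for wait-free readers from registers to at least $(n-2)$-consensus.

Several questions remain. Our implementation keeps its entire history, and we proved only that each operation terminates. Can the optimal consensus number be achieved with polynomial step complexity and bounded space? What is the analogue of~\eqref{eq:kappa} under weak DAP, or for families of transactions that are not closed under subsets? Finally, how much of the hierarchy survives if unprotected transactions may block?

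\end{document}
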